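# How Many Firms Can Be Marginal in a Strong Supply Function Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a strong supply function equilibrium (SFE), every offer is optimal for every realization of demand. We ask how many firms can be marginal, that is, producing but below capacity, at the same price. We consider firms with distinct constant marginal costs $c_1<\dots<c_n$, in markets where demand can be low enough to clear below $c_2$. We first give an exact test for the cost vectors that can be marginal together in some such market. We then show that the least possible value of $(c_n-c_1)/(c_2-c_1)$ is $n^{-\beta}\Lambda^n$ up to constant factors, where $\Lambda\approx3.928$ and $\beta\approx0.595$. The lower bound holds for every continuous, strictly decreasing demand, all capacities and any additional competitors, and linear demand attains its order. Two consequences follow when demand can also exhaust all capacity. Arbitrarily small cost differences can remove every strong SFE from a symmetric market of five or more firms. A market of $m$ equal-sized firms with independent uniform costs, fixed total capacity and fixed Lipschitz demand has a strong SFE with probability exponentially small in $m$.

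## 1 Introduction

A firm that must bid before demand is known can submit a whole curve of prices and quantities. Klemperer and Meyer [8] studied the equilibria of this game, and Green and Newbery [4] brought the model to electricity markets. Most work concerns *strong* equilibria, in which no firm regrets its curve after seeing the demand shock.

The first order conditions of a strong SFE are differential equations, and their solutions often fail to be non-decreasing. Baldick and Hogan [3] examined this difficulty numerically, and Holmberg [7] searched for monotone solutions by shooting. When the firms have identical costs, Holmberg [5, 6] obtained equilibria with any number of firms. Explicit solutions for stepped marginal costs appear in Rudkevich [12] and, for symmetric firms, in Newbery [11].

The closest general results are those of Anderson and Hu [2]. They proved continuity properties of asymmetric strong equilibria, showed that the equilibria are ordered when demand can be low, and gave conditions for uniqueness. Strong equilibria need not exist, even with two firms. Anderson [1] proved existence of the weaker, expected-profit equilibria for a class of duopolies.

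Our starting point is the paper of Yu and Campos-Náñez [13]. For two firms with constant marginal costs, they identify the null space of their spline least squares problem with the pair $(p-c_1,\,p-c_2)$. For more firms, they observe in their Section 4.1 that each entry lowers the slopes of all unconstrained incumbents by a common amount. Slopes cannot become negative, so it is natural to ask how many entries a market can absorb. To our knowledge this question has not been studied.

We answer it for firms with distinct constant marginal costs, assuming that demand can be low enough to clear below the second lowest cost. The answer comes from continuing the null solution of [13] through the later entries. That continuation is the most favorable case among all demands, capacities and competitors. Its monotonicity forces the costs to spread out exponentially. If $(c_n-c_1)/(c_2-c_1)\le R$, the largest number of firms that can be marginal together is

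$$
\frac{\log R+\beta\log\log R}{\log\Lambda}+O(1)\qquad(R\to\infty).
$$

The bound depends only on ratios of cost differences, so it does not weaken as the firms become nearly identical.

In Section 2 we derive and solve the first order conditions. Section 3 gives the exact test (Theorem 1), and Section 4 gives the sharp growth rate (Theorem 2). Section 5 turns the test into a non-existence result for given markets (Theorem 3). Examples are in Section 6.

## 2 Solving the First Order Conditions

The market has $m$ firms. Firm $i$ has a finite capacity $K_i>0$ and offers a non-decreasing function $s_i:\mathbb R\to[0,K_i]$. Demand is $D(p)+\varepsilon$, where $D:\mathbb R\to\mathbb R$ is continuous, strictly decreasing and onto, and $\varepsilon\in[\varepsilon_{min},\varepsilon_{max}]$. Jumps in the offers are filled in and shared pro rata.

Each shock determines a price $P(\varepsilon)$ and outputs $q_i(\varepsilon)$. These are non-decreasing in $\varepsilon$ and satisfy

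$$
\sum_{i=1}^m q_i(\varepsilon)-D(P(\varepsilon))=\varepsilon. \tag{2.1}
$$

Hence $q_i$ and $D(P)$ are 1-Lipschitz, and $P$ is continuous. The offers form a *strong SFE* if no firm can raise its profit at any shock by changing its offer. Firm $i$ is *marginal* at $\varepsilon$ if $0<q_i(\varepsilon)<K_i$.

We single out a group of firms $1,\dots,n$ with constant marginal costs $c_1<\dots<c_n$. The other firms may have any costs. As in Proposition 3 of [13], we assume that demand can be low:

$$
D(c_2)+\varepsilon_{min}<0. \tag{2.2}
$$

For $n\ge3$, call $(c_1,\dots,c_n)$ **admissible** if some market satisfying (2.2) has a strong SFE in which these $n$ firms are all marginal at one shock. Any three or more entries of an admissible vector again form an admissible vector.

Let $\pi_i=(P-c_i)q_i$. A firm can offer zero. At shock $\varepsilon$ it can also offer the fixed quantity $q_i(\varepsilon')+\varepsilon-\varepsilon'$, which makes the price $P(\varepsilon')$. So in a strong SFE, $\pi_i\ge0$ and

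$$
\pi_i(\varepsilon)\ge\pi_i(\varepsilon')+(P(\varepsilon')-c_i)(\varepsilon-\varepsilon')
\quad\text{if }0<q_i(\varepsilon')+\varepsilon-\varepsilon'<K_i. \tag{2.3}
$$

Our necessary conditions use only these inequalities, (2.1), (2.2) and monotonicity.

Write $y_j=s_j/(p-c_j)$. The next proposition uses the standard envelope argument [10]. Regularity statements of this kind are due to Anderson and Hu [2], and we include a proof that assumes no smoothness.

**Proposition 1.** *Let $n\ge2$. Suppose that in a strong SFE firms $1,\dots,n$ are below capacity at $\varepsilon^*$, and let $p^*=P(\varepsilon^*)$.*

*(a) Let $\varepsilon_{min}<\varepsilon\le\varepsilon^*$. Then $q_j(\varepsilon)>0$ if $P(\varepsilon)>c_j$. For $j\ge2$, $q_j(\varepsilon)=0$ if $P(\varepsilon)\le c_j$.*

*(b) On $(c_2,p^*]$, $P$ has a locally Lipschitz inverse $E$. The functions $D$ and $s_j=q_j\circ E$ are locally Lipschitz there. With $g=E'$, almost everywhere*

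$$
s_j'+y_j=g\quad(p>c_j),\qquad \sum_{j=1}^n s_j'\le g+D'. \tag{2.4}
$$

*(c) We have $y_j\le y_1$ for $c_j<p\le p^*$. In particular $q_j\le q_1$ up to $\varepsilon^*$.*

*Proof.* If $P(\varepsilon)>c_j$, then (2.3) with $\varepsilon'$ slightly below $\varepsilon$ gives $\pi_j(\varepsilon)>0$. So $0<q_j<K_j$, and (2.3) applies to nearby pairs of shocks in both orders. Therefore

$$
\frac{d\pi_j}{d\varepsilon}=P-c_j\qquad\text{where }P>c_j. \tag{2.5}
$$

Let $j\ge2$. By (2.2), $P(\varepsilon_{min})<c_j$, and $\pi_j\ge0$ gives $q_j=0$ while $P<c_j$. On an interval where $P=c_j$, (2.5) for firm 1 gives $q_1'=1$, so $q_j$ stays zero by (2.1). This proves (a).

Take $\varepsilon<\varepsilon'\le\varepsilon^*$ with $P(\varepsilon)>c_2$, and let $\Delta$ denote increments. For $i=1,2$, (2.5) gives

$$
\Delta q_i\ge\Delta\varepsilon-\frac{K_i\,\Delta P}{P(\varepsilon)-c_i}.
$$

Since $\Delta q_1+\Delta q_2\le\Delta\varepsilon$, we get $\Delta\varepsilon\le C\Delta P$ with $C$ locally bounded. Now (2.5) and (2.1) give (b).

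For (c), let $N_j=(p-c_1)(p-c_j)(y_1-y_j)=(p-c_j)s_1-(p-c_1)s_j$. By (2.4),

$$
N_j'=(c_j-c_1)(y_1+y_j-g)=(c_j-c_1)(g-s_1'-s_j'). \tag{2.6}
$$

This is non-negative, and $N_j(c_j^+)=0$ by (a). ∎

Now suppose that the group is the whole market, that no capacity binds, and that $D'=-\gamma$. With $c_{n+1}=\infty$, the first order conditions on $(c_k,c_{k+1})$, $k\ge2$, are

$$
s_j'+y_j=g\quad(j\le k),\qquad g=\gamma+\sum_{j\le k}s_j'. \tag{2.7}
$$

We impose $s_1(c_2)=\sigma$, and $s_j=0$ for $p\le c_j$ when $j\ge2$.

**Proposition 2.** *This problem has a unique absolutely continuous solution on each interval $[c_2,p]$. The solution is linear in $(\sigma,\gamma)$ and analytic on each $[c_k,c_{k+1}]$, where it is given by*

$$
s_j=V'+\frac{(c_k-c_j)s_j(c_k)-V}{p-c_j}\qquad(j\le k),
$$

$$
V(p)=\frac{Q(p)}{k-1}\int_{c_k}^p\frac{t-c_k}{Q(t)}\Big(\sum_{j<k}\frac{s_j(c_k)}{t-c_j}-\gamma\Big)dt,
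\qquad Q(p)=\prod_{j\le k}(p-c_j)^{1/(k-1)}.
$$

*Proof.* Let $V''=g$ with $V(c_k)=V'(c_k)=0$. Integrating $((p-c_j)s_j)'=(p-c_j)g$ gives the formula for $s_j$. The remaining equation of (2.7) becomes

$$
(k-1)V'-V\sum_{j\le k}\frac1{p-c_j}=(p-c_k)\Big(\sum_{j<k}\frac{s_j(c_k)}{p-c_j}-\gamma\Big).
$$

The stated $V$ solves this equation. The substitution $t=c_k+v(p-c_k)$ shows that it is $(p-c_k)^2$ times an analytic function. Any other solution differs from it by a nonzero multiple of $Q$, which violates $V'(c_k)=0$. ∎

We call the solution with $\gamma=0$ and $\sigma=c_2-c_1$ the **reference solution**, and denote it by $\bar s$. On $[c_2,c_3]$ it is $(p-c_1,\,p-c_2)$, the null solution of [13].

## 3 An Exact Test for Admissibility

### 3.1 The Elasticity of the Cheapest Firm

We use the variable $x=\log(p-c_1)$, and put $x_j=\log(c_j-c_1)$ for $j\ge2$. Define

$$
\eta=\frac{s_1'}{y_1}=\frac{d\log s_1}{dx},\qquad z_j=1-\frac{y_j}{y_1}.
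$$

The equations $s_j'+y_j=g$ then say that $g=y_1(1+\eta)$ and $s_j'=y_1(\eta+z_j)$.

Let $M(\xi)=4\sinh^2(\xi/2)$. In these variables (2.6) reads

$$
\frac{d}{dx}\big[s_1M(x-x_j)z_j\big]=s_1(1-e^{x_j-x})(1-\eta).
$$

Since $s_j(c_j^+)=0$, we obtain $z_j=Z_j[\eta]$, where

$$
Z_j[\eta](x)=\frac1{M(x-x_j)}\int_{x_j}^x(1-e^{x_j-t})(1-\eta(t))\exp\Big(-\int_t^x\eta\Big)dt. \tag{3.1}
$$

For bounded $\eta$ these steps are reversible. For $x_k<x<x_{k+1}$, define

$$
T[\eta](x)=\frac1{k-1}\Big(1-\sum_{j=2}^kZ_j[\eta](x)\Big).
$$

By (2.4) and Proposition 1(c), every strong SFE satisfies

$$
0\le\eta\le T[\eta]+\frac{D'}{(k-1)y_1},\qquad \eta\le1, \tag{3.2}
$$

almost everywhere on the price range $(c_2,p^*)$.

On functions with values in $[0,1]$, each $Z_j$ is non-negative and order-reversing. Hence $T$ is order-preserving. The largest value of $Z_j$ is $Z_j[0](x)=\phi(x-x_j)$, where

$$
\phi(\xi)=\frac{\xi-1+e^{-\xi}}{M(\xi)}=-\frac{d}{d\xi}\,\frac{\xi}{e^\xi-1}.
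$$

We have $\phi(0)=\frac12$ and $\int_0^\infty\phi=1$. Also

$$
\phi''(\xi)=\frac{\xi\cosh\xi+2\xi-3\sinh\xi}{8\sinh^4(\xi/2)}>0\qquad(\xi>0),
$$

because the numerator has non-negative Taylor coefficients. So $\phi$ is strictly convex and strictly decreasing.

Let $\bar\eta$ be the elasticity of the reference solution.

**Proposition 3.** *(a) As long as $\bar s_1>0$, we have $\bar\eta=T[\bar\eta]$, $Z_j[\bar\eta]\ge0$, and $\bar\eta\le1/(k-1)$ on $(x_k,x_{k+1})$. At an entry point $x_k$ with $k\ge3$,*

$$
\Big(k-\frac32\Big)\bar\eta(x_k^+)=\frac12-\sum_{j=2}^{k-1}Z_j[\bar\eta](x_k). \tag{3.3}
$$

*(b) Suppose that $0\le\eta\le1$ and $\eta\le T[\eta]$ almost everywhere on $(x_2,x^*)$. Then $\bar s_1>0$ and $\bar\eta\ge T[\eta]$ on that interval.*

*Proof.* (a) The equation $\bar\eta=T[\bar\eta]$ is (2.7) with $\gamma=0$. Formula (3.3) follows because $Z_k[\bar\eta](x_k^+)=(1-\bar\eta(x_k^+))/2$.

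On $(x_2,x_3)$ we have $\bar\eta=1$. As long as $\bar\eta\le1$, all $Z_j$ are non-negative. Then $\bar\eta\le1/(k-1)$, and (3.3) gives $\bar\eta(x_k^+)\le\frac13$. Since $\bar\eta$ is continuous between entries, it never returns to 1.

(b) The iterates $\eta\le T[\eta]\le T^2[\eta]\le\cdots$ stay in $[0,1]$. By dominated convergence they increase to a fixed point $\eta_\infty$. Set

$$
s_1=(c_2-c_1)\exp\int_{x_2}^x\eta_\infty,\qquad s_j=(p-c_j)\,y_1\,(1-Z_j[\eta_\infty]).
$$

These functions have bounded slopes and solve (2.7) with $\gamma=0$. By Proposition 2 they are the reference solution, so $\eta_\infty=\bar\eta$. ∎

### 3.2 The Test

**Theorem 1.** *Let $n\ge3$. The vector $(c_1,\dots,c_n)$ is admissible if and only if*

$$
\bar s_1'(p^-)>0\quad\text{and}\quad\bar s_1'(p^+)>0\qquad\text{for all }p\in(c_2,c_n]. \tag{3.4}
$$

*If (3.4) holds, the market can be chosen to have only these $n$ firms, linear demand, and offers that are optimal for every real shock.*

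*Proof.* Suppose the vector is admissible. Proposition 1(a) gives $p^*>c_n$. By (3.2) and Proposition 3(b), $\bar\eta\ge\eta\ge0$ up to $x^*=\log(p^*-c_1)$.

On $(c_2,c_3)$ the demand is locally Lipschitz and strictly decreasing. So (3.2) gives $\eta<1=\bar\eta$ on a subset of $(x_2,x_3)$ of positive measure. By (3.1), $Z_2[\eta]-Z_2[\bar\eta]$ is then bounded below by a positive constant on $[x_3,x^*]$. The same is true of $T[\bar\eta]-T[\eta]$, and hence of $\bar\eta$. This proves (3.4).

Conversely, assume (3.4). Choose $\hat p>c_n$ such that $\bar s_1'$ stays positive up to $\hat p$. Since $\bar s_j'=\bar y_1(\bar\eta+\bar z_j)\ge\bar s_1'$, every firm that has entered has a slope bounded away from zero. By Proposition 2 this remains true for $\sigma=c_2-c_1$ and a small $\gamma\in(0,1)$. Take $D(p)=-\gamma p$ and build the offers in four stages.

1. Below $c_2$, only firm 1 supplies, with $s_1=\gamma(p-c_1)_+$. It jumps up to $\sigma$ at $c_2$.

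2. On $[c_2,\hat p]$, use the solution of (2.7). By (2.6), $y_j\le y_1$. All firms will be marginal on $(c_n,\hat p)$. Set $K_j=s_j(\hat p)$ for $1<j<n$.

3. Above $\hat p$, continue with the duopoly equations $s_1'=y_n-\gamma$ and $s_n'=y_1-\gamma$. Initially $y_n>\gamma$, by (2.7) at $\hat p^-$. By (2.6), $N_n'=(c_n-c_1)\gamma$, so $0\le y_1-y_n=O(1/p)$. The identity
$$(p-c_n)y_n'=y_1-y_n-\gamma$$
then shows that $y_n$ falls to $\gamma$ at some first price $\tilde p$, and that $y_1(\tilde p)\le2\gamma$. Both offers increase up to $\tilde p$. Set $K_1=s_1(\tilde p)$.

4. Above $\tilde p$, let $s_n=\min\{\gamma(p-c_n),K_n\}$. Take $K_n$ so large that $y_1\le\gamma$ when it is reached.

Let $g=\gamma+\sum_js_j'$. We claim that $y_i\le g$ wherever firm $i$ is at capacity. In stage 3, $y_1\le g$ because $s_1'\ge0$. In stage 4, $g=2\gamma$ until $K_n$ is reached and $g=\gamma$ afterwards, so the claim holds for firms 1 and $n$. For $1<j<n$, the ratio $y_j/y_1$ decreases after $\hat p$, so $y_j\le y_1\le g$.

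Consequently $d\pi_i/d\varepsilon=(P-c_i)_+$ below capacity, including across the jump at $c_2$. At capacity, $d\pi_i/d\varepsilon=K_i/g\le P-c_i$.

It remains to exclude deviations. Only one offer has a jump. So any deviation by firm $i$ at shock $\varepsilon$ yields the price and the rival outputs of some real shock $\varepsilon'$. Its profit is the right side of (2.3). If $P(\varepsilon')\le c_i$, this profit is not positive. Otherwise there are three cases.

- If $\varepsilon'>\varepsilon$, integrate $d\pi_i/d\varepsilon\le(P-c_i)_+$ over $[\varepsilon,\varepsilon']$.
- If $\varepsilon'<\varepsilon$ and $q_i(\varepsilon)<K_i$, integrate $d\pi_i/d\varepsilon=P-c_i$ over $[\varepsilon',\varepsilon]$.
- If $\varepsilon'<\varepsilon$ and $q_i(\varepsilon)=K_i$, the deviation raises neither the price nor the quantity.

In each case the deviation earns at most $\pi_i(\varepsilon)$. ∎

The operator $T$ depends only on the differences $x_j-x_i$. So admissibility is unchanged when the costs are shifted or rescaled.

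## 4 The Sharp Spacing of Costs

Let $L$ be the unique positive solution of

$$
\sum_{l\ge0}\phi(lL)=1, \tag{4.1}
$$

and put $\Lambda=e^L$. The sum exceeds $\frac1L\int_0^\infty\phi$, so $L>1$. Define

$$
w_l=-\phi'(lL),\qquad A=\sum_{l\ge1}lw_l,\qquad H_*(u)=1-\sum_{i:\,iL>u}\phi(iL-u),
$$

$$
B=\sum_{l\ge1}\frac1{M(lL)}\int_0^{lL}(lL-u)H_*(u)\,du,\qquad \beta=\frac BA.
$$

By (4.1), $H_*>0$, so $\beta>0$. In this section $C$, $a>0$ and $\rho\in(0,1)$ are absolute constants that may change from line to line.

### 4.1 The Slope after an Entry

Fix $k\ge3$. For $1\le l\le k-2$, let

$$
\Delta_l=x_k-x_{k-l},\qquad \delta_l=\phi(\Delta_l)-Z_{k-l}[\bar\eta](x_k),\qquad \mathcal E_k=\sum_{l=1}^{k-2}\delta_l .
$$

Then (3.3) becomes

$$
\Big(k-\frac32\Big)\bar\eta(x_k^+)=\frac12-\sum_{l=1}^{k-2}\phi(\Delta_l)+\mathcal E_k. \tag{4.2}
$$

Dropping $\mathcal E_k$ and taking equal gaps leads to (4.1). The next estimate controls $\mathcal E_k$ for arbitrary gaps. Put $e_i=\min\{|x_i-x_{i-1}-L|,1\}$.

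**Proposition 4.** *If $\bar\eta\ge0$ on $(x_2,x_k)$, then every $\delta_l\ge0$ and*

$$
\Big|\mathcal E_k-\frac Bk\Big|\le\frac C{k^2}+\frac Ck\sum_{r=0}^{k-3}\rho^re_{k-r}.
$$

*Proof.* Let $\psi(\xi)=\xi^2/(2M(\xi))$. Suppose $0\le\eta\le\theta\le1$ on $(x_j,x)$, and put $\xi=x-x_j$. In (3.1), use

$$
0\le(1-\eta)e^{-I}-(1-\eta-I)\le\eta I+I^2/2,\qquad I=\int_t^x\eta,
$$

and exchange the order of integration. This gives

$$
0\le Z_j[\eta](x)-\phi(\xi)+\frac1{M(\xi)}\int_0^\xi t\,\eta(x_j+t)\,dt\le\theta^2(\xi+\xi^2)\phi(\xi). \tag{4.3}
$$

Together with the monotonicity of $Z_j$, it implies

$$
\phi(\xi)-\theta\psi(\xi)\le Z_j[\eta](x)\le\phi(\xi). \tag{4.4}
$$

For $\bar\eta$ we may take $\theta=1/(j-1)$. In particular $\delta_l\ge0$.

*Step 1: entries are sparse.* If $j\ge3$ and $0<x-x_j\le1$ with $x\le x_k$, then (3.1) gives $Z_j[\bar\eta](x)\ge\frac12e^{-1/2}\phi(1)$. The $Z_j$ sum to at most 1, since $\bar\eta\ge0$. So every unit interval contains a bounded number of the points $x_2,\dots,x_k$. Hence

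$$
x_i-x_{i-l}\ge al-1\qquad(2\le i-l\le i\le k). \tag{4.5}
$$

*Step 2: the leading term.* Let $H(x)=1-\sum_{j:\,x_j<x}\phi(x-x_j)$, which is bounded by (4.5). On $(x_i,x_{i+1})$ with $i<k$, (4.4) and (4.5) give

$$
0\le(i-1)\bar\eta-H\le\sum_{j=2}^i\frac{\psi(x-x_j)}{j-1}\le\frac Ci.
$$

Since $k-l-1\ge k/(l+2)$, it follows that $|\bar\eta-H/k|\le Cl^2/k^2$ on $(x_{k-l},x_k)$. Substituting in (4.3), we get

$$
\delta_l=\frac1{kM(\Delta_l)}\int_0^{\Delta_l}(\Delta_l-u)H(x_k-u)\,du+O\big(l^2k^{-2}e^{-\Delta_l/2}\big).
$$

Sum over $l$ and use (4.5). Then

$$
k\,\mathcal E_k=\sum_l\psi(\Delta_l)-\sum_{l,i}b(\Delta_l,\Delta_i)+O(1/k), \tag{4.6}
$$

where $1\le l,i\le k-2$ and

$$
b(\Delta,\Delta')=\frac1{M(\Delta)}\int_0^{\min(\Delta,\Delta')}(\Delta-u)\,\phi(\Delta'-u)\,du.
$$

*Step 3: comparison with equal gaps.* By definition, $B=\sum_{l\ge1}\psi(lL)-\sum_{l,i\ge1}b(lL,iL)$. The terms with an index above $k-2$ contribute $O(\rho^k)$.

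We have $\phi(t),|\phi'(t)|\le Ce^{-t/2}$, and $\psi(\Delta)\le C(1+\Delta)^2e^{-\Delta}$. So $0\le b\le Ce^{-(\Delta+\Delta')/3}$. For $\Delta\ge\frac12$, differentiating the integral shows that both first derivatives of $b$ obey the same bound in absolute value.

Let $S$ be the sum of the $\max(l,i)$ numbers $e_k,e_{k-1},\dots$. We claim that

$$
|b(\Delta_l,\Delta_i)-b(lL,iL)|\le C\rho^{l+i}S.
$$

If $S\ge\frac12$, this follows from the bound on $b$ and (4.5). If $S<\frac12$, then $|\Delta_l-lL|$ and $|\Delta_i-iL|$ are at most $S$, and it follows from the derivative bound. The terms $\psi(\Delta_l)$ are treated in the same way. Summing these estimates in (4.6) proves the proposition. ∎

### 4.2 The Growth Rate

Let $R_n$ be the infimum of $(c_n-c_1)/(c_2-c_1)$ over admissible vectors of length $n$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge3$,*

$$
C^{-1}n^{-\beta}\Lambda^n\le R_n\le Cn^{-\beta}\Lambda^n .
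$$

*The upper bound is met by the initial segments of a single infinite sequence of costs. Moreover, for $\lambda>1$, the costs $c_j=c_1+\lambda^{j-2}$ $(j\ge2)$ are admissible for every $n$ if and only if $\lambda\ge\Lambda$.*

*Proof.* *Lower bound.* Take an admissible vector. By Theorem 1, the right side of (4.2) is positive for $3\le k\le n$. Convexity gives

$$
\phi(\Delta_l)\ge\phi(lL)-w_l(\Delta_l-lL).
$$

For $l=1$, strict convexity with $\phi''(L)>0$ allows an extra term $ae_k^2$ on the right. Since $\sum_{l\ge1}\phi(lL)=\frac12$, we obtain

$$
\sum_{l=1}^{k-2}w_l(x_k-x_{k-l}-lL)\ge ae_k^2-\mathcal E_k-C\rho^k. \tag{4.7}
$$

Sum this over $3\le k\le n$. For fixed $l$ there are $n-l-1$ terms, and $\sum_k(x_k-x_{k-l})\le l(x_n-x_2)$. So the left side sums to at most $A(x_n-x_2-nL)+C$.

By Proposition 4, the right side sums to at least

$$
\sum_{k=3}^n\Big(ae_k^2-\frac{Ce_k}k\Big)-B\log n-C\ \ge\ -B\log n-C,
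$$

because $ae^2-Ce/k\ge-C^2/(4ak^2)$. Therefore $x_n-x_2\ge nL-\beta\log n-C$.

*Geometric costs.* Suppose that all gaps $x_i-x_{i-1}$ with $i\le k$ are at least $L$. Then on $(x_k,x_{k+1})$,

$$
(k-1)\,T[0]\ge1-\sum_{l=0}^{k-2}\phi(lL)>0. \tag{4.8}
$$

Proposition 3(b) with $\eta=0$ and Theorem 1 show that $\lambda\ge\Lambda$ is admissible for every $n$. The lower bound excludes $\lambda<\Lambda$ for large $n$.

*Upper bound.* For a large constant $\Gamma$, set

$$
x_k-x_{k-1}=L-\tau_k,\qquad \tau_k=\Big(\frac\beta k-\frac\Gamma{k^2}\Big)_+ .
$$

Then $0\le\tau_k\le\min\{\beta/k,\frac12\}$, and $x_n-x_2=nL-\beta\log n+O_\Gamma(1)$. We show by induction that $\bar\eta$ is positive throughout, including its one-sided limits. The constants below do not depend on $\Gamma$.

For $k\le\Gamma/\beta$ the gaps equal $L$, and (4.8) gives positivity on $(x_k,x_{k+1})$. Now let $k>\Gamma/\beta$, and assume positivity on $(x_2,x_k)$. Since $e_i\le\beta/i$, Proposition 4 gives $\mathcal E_k=B/k+O(k^{-2})$.

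The difference $lL-\Delta_l=\tau_k+\dots+\tau_{k-l+1}$ lies in $[0,\beta l^2/k]$. It also satisfies

$$
lL-\Delta_l\le\frac{\beta l}k+\frac{\beta l^3-\Gamma}{k^2}.
$$

We have $\Delta_l\ge l/2$, and $\phi''$ decays exponentially. So Taylor's formula gives

$$
\sum_{l=1}^{k-2}\phi(\Delta_l)\le\frac12+\frac{\beta A}k+\frac{C-w_1\Gamma}{k^2}.
$$

Since $\beta A=B$, the right side of (4.2) is at least $(w_1\Gamma-C)/k^2$. It is positive for large $\Gamma$.

Suppose that $\bar\eta$ first reaches zero at $x_k+u\le x_{k+1}$, so that $0<u\le L$. Replacing $\bar\eta$ by zero on $(x_k,x_k+u)$ can only increase each $Z_j$. Thus, at $x_k+u$, we have $Z_k\le\phi(u)\le\frac12-w_1u$ and

$$
Z_{k-l}\le\phi(\Delta_l+u)-\frac{M(\Delta_l)}{M(\Delta_l+u)}\,\delta_l\le\phi(\Delta_l)-(1-Cu)\delta_l .
$$

The last step uses $\Delta_l\ge\frac12$ and $(\log M)'(\xi)=\coth(\xi/2)$. Adding these inequalities and using (4.2) gives

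$$
(k-1)\,\bar\eta\big((x_k+u)^-\big)\ge\Big(k-\frac32\Big)\bar\eta(x_k^+)+u\,(w_1-C\mathcal E_k).
$$

For large $\Gamma$ we have $C\mathcal E_k<w_1$, since $k>\Gamma/\beta$. The right side is then positive, a contradiction. By Theorem 1, every initial segment of the sequence is admissible. ∎

Solving the two bounds for $n$ gives the count stated in the introduction.

## 5 Markets without a Strong SFE

A market can avoid the restriction of Theorem 1 if some firms reach capacity before others enter. We now show that this cannot happen when the costs are close enough together.

Let all $m$ firms have constant marginal costs $c_1<\dots<c_m$, and assume (2.2). Let $J$ be a set of at least three consecutive firms, with lowest cost $c_-$ and highest cost $c_+$. Assume that $J$ contains firm 1, or that all $m$ capacities are equal.

**Theorem 3.** *Suppose there is a price $\bar p>c_+$ such that no cost lies in $(c_+,\bar p)$, $D(\bar p)+\varepsilon_{max}\ge\sum_{i=1}^mK_i$, and*

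$$
\min_{i\in J}K_i\cdot\log\frac{\bar p-c_-}{c_+-c_-}>\sum_{i\in J}K_i+D(c_+)-D(\bar p). \tag{5.1}
$$

*If the costs in $J$ are not admissible, the market has no strong SFE. The same holds for all differentiable cost functions whose marginal costs are uniformly close enough to $c_1,\dots,c_m$.*

*Proof.* Suppose a strong SFE exists. Then $P(\varepsilon_{min})<c_+$ and $P(\varepsilon_{max})\ge\bar p$. Let $\varepsilon_0$ be the last shock with price $c_+$, and let $\varepsilon_1$ be the first with price $\bar p$.

Suppose some $i\in J$ is at capacity at $\varepsilon_0$. For nearby $\varepsilon<\varepsilon'$ in $[\varepsilon_0,\varepsilon_1]$, (2.3) gives

$$
K_i\big(P(\varepsilon')-P(\varepsilon)\big)\le(P(\varepsilon')-c_-)(\varepsilon'-\varepsilon).
$$

Integrating, we find that $\varepsilon_1-\varepsilon_0$ is at least the left side of (5.1).

Firms with costs above $c_+$ produce nothing up to $\varepsilon_1$. If there is a firm $j$ with cost below $c_-$, the capacities are equal. Proposition 1(c), applied to the pair $j,i$, then shows that $j$ reaches capacity no later than $i$. So only the firms in $J$ change their outputs on $[\varepsilon_0,\varepsilon_1]$. By (2.1), $\varepsilon_1-\varepsilon_0$ is at most the right side of (5.1), a contradiction.

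Hence all firms in $J$ are below capacity at $\varepsilon_0$. By Proposition 1(a), they are all marginal just after $\varepsilon_0$. This contradicts Theorem 1, since their costs fail the test.

For the last statement, suppose there are strong equilibria for a sequence of marginal cost functions converging uniformly to the constants. The functions $D(P)$ and $q_i$ are bounded and 1-Lipschitz, so a subsequence converges uniformly. The limit is monotone and satisfies (2.1), (2.3) and $\pi_i\ge0$. These are the only properties of an equilibrium used in the argument above and in the necessity part of Theorem 1. So the same contradiction follows. ∎

## 6 Numerical Examples

**Example 1.** Summing the series of Section 4 gives

$$
L\approx1.36822,\quad \Lambda\approx3.9284,\quad A\approx0.5200,\quad B\approx0.3095,\quad \beta\approx0.595 .
$$

These decimal values are not used in any proof. For small groups the test can be applied directly. Every triple is admissible, because $\bar\eta=1$ on $(x_2,x_3)$ and (3.3) gives $\bar\eta(x_3^+)=\frac13$.

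**Example 2.** The first example of [13] has marginal costs 10 and 15. Add firms with costs 20, 25 and 30. We show that these five firms are not admissible.

After rescaling, the costs are $0,1,2,3,4$. If they were admissible, we would have $\bar\eta\ge0$, with $\bar\eta\le\frac12$ after $x_3$ and $\bar\eta\le\frac13$ after $x_4$. We bound each $Z_j[\bar\eta]$ at $x_5$.

- By (4.4), $Z_4\ge12\big(\log\frac43-\frac14\big)-2\log^2\frac43>0.286$.
- By (3.1) with $\eta=\frac12$, $Z_3\ge(1+\sqrt2)^{-2}>0.171$.
- Keeping only the part of (3.1) beyond $x_3$, $Z_2\ge\frac49\cdot\frac1{2\sqrt2}\big(\log2-\frac14\big)>0.069$.

The sum exceeds $\frac12$, so (3.3) gives $\bar\eta(x_5^+)<0$, a contradiction. The three bounds vary continuously with the costs. So no vector in some open neighborhood $U$ of five equally spaced costs is admissible.

**Example 3.** Take $m\ge5$ firms with common cost $c$, common capacity $K_0$, and demand $D(p)=-\gamma p$. Assume $D(c)+\varepsilon_{min}<0$ and $D(c)+\varepsilon_{max}>mK_0$. Above $c$, let each firm follow

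$$
s(p)=\alpha(p-c)^{1/(m-1)}-\frac{\gamma(p-c)}{m-2}
$$

up to its maximum and stay constant afterwards, with $\alpha$ chosen to make the maximum $K_0$. The verification in the proof of Theorem 1 shows that this is a strong SFE.

Now change the costs to $c+jh$, $j=1,\dots,m$. Let $J$ contain all firms, and fix $\bar p$ slightly above $c$. As $h\downarrow0$, the left side of (5.1) tends to infinity and the right side stays bounded. By Example 2 and Theorem 3, there is no strong SFE for any sufficiently small $h>0$. This conclusion also holds for nonlinear demand and unequal capacities, provided $D(c)+\varepsilon_{min}<0$ and $D(c)+\varepsilon_{max}>\sum_iK_i$.

**Example 4.** Let $m$ firms have capacities $K/m$ and independent costs, uniform on $[0,1]$. Fix a demand $D$ with Lipschitz constant $\ell$ on $[0,1]$, and assume $D(0)+\varepsilon_{min}<0$ and $D(1)+\varepsilon_{max}\ge K$. We show that a strong SFE exists with probability at most $e^{-\kappa m}$, for some $\kappa>0$ and all large $m$.

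Choose $h\in(0,\frac12)$ with $K\log\frac{1-h}h>5K+\ell$, and divide $[0,1]$ into $m$ equal cells. Call a cell *bad* if it contains exactly five costs, all lying in its first fraction $h$, which form a vector of $U$ after shifting and rescaling. For a bad cell, (5.1) holds with $\bar p$ its right endpoint. So one bad cell rules out every strong SFE.

For large $m$, each cell is bad with probability at least some fixed $\mu>0$. Changing one cost changes the number of bad cells by at most 2. McDiarmid's inequality [9] states that a function of $m$ independent variables, with differences bounded by $d$, falls $t$ or more below its mean with probability at most $e^{-2t^2/(md^2)}$. Hence the probability of having no bad cell is at most $e^{-\mu^2m/2}$.

## 7 Conclusions

When marginal costs are constant and distinct and demand can be low, a strong SFE has room for only a few marginal firms. An entrant takes half of the slope of excess supply and gives it back gradually, as the logarithm of the price margin grows. We showed that one explicit solution of the first order conditions decides whether a given set of firms can ever be marginal together. We also determined the necessary spread of their costs up to a constant factor.

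For computation, the test identifies markets in which a search for monotone solutions must fail, whatever the mesh or the solver. The results do not exclude expected-profit equilibria of the kind studied in [1]. They also do not cover steeply rising marginal costs, or markets in which low prices never occur.
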